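# Algorithm for compactly perturbed equilibrium problems and Bregman totally asymptotically quasi-nonexpansive mappings in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** We give a Bregman projection algorithm for countably many fixed point and equilibrium problems in a reflexive Banach space. The mappings are closed, and are Bregman totally asymptotically quasi-nonexpansive only up to known compact terms, which may grow arbitrarily fast with the exponent. The bifunctions are monotone only up to known compact perturbations. The solution set may therefore be disconnected. Under standard assumptions on the Bregman function, if a solution exists, the iterates converge strongly to a solution whose Bregman distance to a given point is minimal up to any prescribed $\eta>0$. For $\eta=0$ they approach the set of nearest solutions. For perturbation terms given by a linear operator in an infinite-dimensional Hilbert space, we prove that compactness is also necessary for any deterministic method to converge, and we bound the number of evaluations from both sides by covering numbers.

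**Keywords :** Bregman totally asymptotically quasi-nonexpansive mapping; compact perturbation; nonmonotone equilibrium problem; Banach space

**2020 Mathematics Subject Classification :** 47H09; 47H10; 47J25

## 1 Introduction

The distance introduced by Bregman [1] in 1967 allows projection methods to work outside Hilbert spaces. The usual hypotheses on the mappings and bifunctions make each evaluation yield a half-space that contains every solution, and so they force the solution set to be convex. This paper asks how far those hypotheses can be relaxed.

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$. The fixed point set of $T:C\to C$ is written $F(T)$. We call $T$ *closed* if its graph is closed. More generally, $T$ is *fixed-point closed* [6] if $x_n\to p$ and $Tx_n\to p$ imply $Tp=p$. It is *uniformly asymptotically regular* if $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$. A mapping is *completely continuous* if it is sequentially weak-to-norm continuous, as compact linear operators are.

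**Definition 1.1.** [1] The *Bregman distance* of a convex Gâteaux differentiable function $f:E\to\mathbb R$ is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

It satisfies the three point identity
$$D_f(p,z)+D_f(z,x)-D_f(p,x)=\langle\nabla f(x)-\nabla f(z),p-z\rangle. \tag{1.1}$$

We consider three classes of mappings. Each inequality is required for all $x\in C$, $p\in F(T)$ and $n\ge1$.

(1) $T$ is *Bregman quasi-nonexpansive* if $D_f(p,Tx)\le D_f(p,x)$.

(2) $T$ is *Bregman totally asymptotically quasi-nonexpansive* [2] if
$$D_f(p,T^nx)\le D_f(p,x)+v_n\zeta(D_f(p,x))+\mu_n, \tag{1.2}$$
where $0\le v_n,\mu_n\to0$ and $\zeta:\mathbb R^+\to\mathbb R^+$ is continuous and strictly increasing with $\zeta(0)=0$.

(3) We say that $T$ has this property *up to compact terms* if
$$D_f(p,T^nx)\le D_f(p,x)+v_n\zeta(D_f(p,x))+\mu_n+\omega_n(\|K_nx-K_np\|). \tag{1.3}$$
Here each $K_n$ is a completely continuous mapping of $C$ into a Banach space, and each $\omega_n:\mathbb R^+\to\mathbb R^+$ is continuous at $0$ with $\omega_n(0)=0$.

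**Remark 1.2.** The last term of (1.3) need not be small and need not decay with $n$. For example, every Lipschitz self-mapping of a Euclidean space satisfies (1.3) with $f=\frac12\|\cdot\|^2$.

For $H:C\times C\to\mathbb R$, let $EP(H)=\{p\in C:H(p,y)\ge0\ \forall y\in C\}$. The customary assumptions are:

- (A1) $H(x,x)=0$;
- (A2) $H(x,y)+H(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}H(tz+(1-t)x,y)\le H(x,y)$;
- (A4) $H(x,\cdot)$ is convex and lower semicontinuous.

Adapting Browder's notion of a semimonotone operator [11], we call $H$ *uniformly semimonotone* if $H(x,y)=G_x(x,y)$, where each $G_w$ $(w\in C)$ satisfies (A1)–(A4) and

- (A5) $G_{w_n}\to G_w$ uniformly on bounded subsets of $C\times C$ whenever $w_n\rightharpoonup w$ in $C$.

An example is $H_0(x,y)+\langle Kx,y-x\rangle$, where $H_0$ satisfies (A1)–(A4) and $K:C\to E^*$ is any completely continuous mapping.

In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method, and Takahashi and Zembayashi [4] applied it to equilibrium problems in Banach spaces. In 2010, Reich and Sabach [5] developed Bregman versions in reflexive spaces. In 2013, Bauschke, Chen and Wang [6] studied the scheme
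$$C_{n+1}=\{z\in C_n:D_f(z,Tx_n)\le D_f(z,x_n)\},\qquad x_{n+1}=proj^f_{C_{n+1}}x_0 \tag{1.4}$$
for fixed-point closed Bregman quasi-nonexpansive mappings in finite dimensions. Here $proj^f$ is the Bregman projection. Chang et al. [2] treated the class (1.2) in 2014.

In 2016, Bunpatcharacharoen [7] proposed the iteration
$$\begin{cases}
y_n=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n-\beta_n)\nabla f(x_n)+\beta_n\nabla f(S^nx_n)\big),\\
u_n=Res^f_{H_N}\cdots Res^f_{H_1}(T^ny_n),\\
C_{n+1}=\{z\in C_n:D_f(z,u_n)\le D_f(z,x_n)+\xi_n\},\\
x_{n+1}=proj^f_{C_{n+1}}u,
\end{cases}\tag{1.5}$$
where $x_1=u$, $f^*$ is the conjugate of $f$, $Res^f_H$ is the resolvent of $H$, and $\xi_n=2v_n\sup_{p\in\Omega}\zeta(D_f(p,x_n))+2\mu_n$. The mappings $S,T$ are closed, uniformly asymptotically regular and satisfy (1.2). The $H_j$ satisfy (A1)–(A4), and the common solution set $\Omega$ is nonempty and bounded. Theorem 3.1 of [7] asserts that $x_n\to proj^f_\Omega u$; see, however, Remark 3.4.

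Recently, Uba [8] obtained strong convergence for countable families of Bregman quasi-nonexpansive type mappings and monotone constraints in uniformly convex and uniformly smooth spaces.

In all these results $\Omega$ is convex. Beyond that setting, projection methods such as [9] require a Minty solution, that is, a point $p$ with $H(y,p)\le0$ for all $y\in C$. For $L$-Lipschitz mappings with $L>1$ on a bounded set, the optimal Halpern residual bounds of [10] tend to $(1-1/L)\operatorname{diam}C$ rather than to $0$. Compact perturbations are classical in existence theory [11]. They are also treated by Galerkin methods [12], which solve finite-dimensional nonlinear problems exactly and, under further solvability conditions, give convergent subsequences.

In this paper we keep a finite list $\mathcal L_n$ of convex sets and apply each cut only to the set in which it is valid:
$$\begin{cases}
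\text{select }P_n\in\mathcal L_n\text{ and put }x_n=proj^f_{P_n}u,\\
P_n'=\{z\in P_n:D_f(z,U^jx_n)\le D_f(z,x_n)+\varepsilon,\ j=m,m+1\},\\
\text{replace }P_n\text{ by finitely many convex sets with union }P_n'.
\end{cases}\tag{1.6}$$
The operator $U$ is one of the mappings or a resolvent of a monotone bifunction. The choices of $U$, $m$, $\varepsilon$ and $P_n$ are given in Section 3.

Suppose that $f$ satisfies condition (F) below, that the mappings are closed and satisfy (1.3), that the bifunctions are uniformly semimonotone, and that $\Omega\ne\emptyset$. We prove that (1.6) converges strongly to a solution that is nearest to $u$ up to any prescribed $\eta>0$. The algorithm uses the data in (1.3) and the families $G_w$, but no information about $\Omega$. Without the compact terms we obtain the conclusion asserted in [7] under fewer hypotheses.

Three further results concern deterministic methods in Hilbert spaces, with the term $\|K(x-p)\|^2$ for a linear operator $K$. They show that $K$ must be compact, that the dependence of the cost on the covering numbers of $K$ is unavoidable, and that convergence to an exactly nearest solution cannot be guaranteed.

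The subdivision in (1.6) is borrowed from branch and bound; see [13], and [14] for Hilbert spaces. Along one branch, our argument is that of the shrinking projection method [3, 5, 6]. The negative results use resisting oracles, as in [15, 16], and Klee's construction of fixed point free mappings [17].

## 2 Preliminaries

We assume throughout:

**(F)** $f:E\to\mathbb R$ is convex, Gâteaux differentiable, coercive, bounded on bounded sets and totally convex on bounded sets.

*Coercive* means that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. *Totally convex on bounded sets* means that $\inf\{D_f(y,x):x\in B,\ \|y-x\|=t\}>0$ for every bounded $B$ and $t>0$. Under (F), $f$ is continuous and strictly convex, and $\nabla f$ is bounded on bounded sets and norm-to-weak continuous (see [18]).

**Lemma 2.1.** [19] *If $\{x_n\}$ is bounded and $D_f(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$.*

**Lemma 2.2.** [20] *Let $P$ be nonempty, closed and convex, and let $u\in E$. Then $D_f(\cdot,u)$ has a unique minimizer $x=proj^f_Pu$ on $P$, and $D_f(z,x)\le D_f(z,u)-D_f(x,u)$ for all $z\in P$.*

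**Lemma 2.3.**

(1) *For each bounded set $B$ there is $M\geq0$ such that $\|z-p\|\le D_f(z,x)+M$ for all $x,p\in B$ and $z\in E$.*

(2) *If $D_f(p,y_n)\to0$, then $y_n\to p$.*

*Proof.* (1) There are constants $a,b$ with $D_f(z,x)-\|z-p\|\ge f(z)-a\|z\|-b$ for all $x,p\in B$. By (F), the right side is bounded below on $E$.

(2) For $\|e\|\le1$, convexity gives
$$f(p+e)\ge f(p)-D_f(p,y_n)+\langle\nabla f(y_n),e\rangle .$$
Hence $L=\sup_n\|\nabla f(y_n)\|<\infty$. Since $f(y_n)\le f(0)+L\|y_n\|$, coercivity shows that $\{y_n\}$ is bounded. Now apply Lemma 2.1. □

**Lemma 2.4.** [5] *If $G$ satisfies (A1)–(A4) and $x\in E$, there is exactly one $z=Res^f_G(x)\in C$ such that*
$$G(z,y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0,\quad\forall y\in C. \tag{2.1}$$

Existence is proved in [5] for coercive Gâteaux differentiable $f$. Uniqueness follows because, by (A2), two solutions satisfy $D_f(z,z')+D_f(z',z)\le0$.

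**Lemma 2.5.** *Let $B$ be bounded, closed and convex. Let $\rho:B\times B\to[0,\infty]$ be a pseudometric such that $\rho(w_n,w)\to0$ whenever $w_n\rightharpoonup w$ in $B$. Then, for each $\delta>0$, $B$ is a finite union of closed convex sets of $\rho$-diameter at most $\delta$.*

*Proof.* For $w\in B$, the set $\{w'\in B:\rho(w',w)\ge\delta/2\}$ is bounded and weakly sequentially closed. It is therefore weakly compact, by reflexivity and the Eberlein–Šmulian theorem. So it misses some closed convex weak neighbourhood $V_w$ of $w$. Since $B$ is weakly compact, finitely many of the sets $V_w\cap B$ cover it. □

The algorithm uses only the following consequence of (1.3).

**Definition 2.6.** Let $B\subset C$ be nonempty, bounded, closed and convex, and let $\varepsilon>0$. An *$\varepsilon$-chart* of $T:C\to C$ on $B$ consists of an integer $m\ge0$, its *exponent*, and finitely many closed convex *pieces* with union $B$, such that each piece $A$ satisfies
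$$D_f(p,T^jx)\le D_f(p,x)+\varepsilon,\qquad x\in A,\quad p\in A\cap F(T),\quad j=m,m+1. \tag{2.2}$$
Here $T^0=I$. We call $T$ *piecewise Bregman asymptotically quasi-nonexpansive* (PBAQ) if it has such a chart for all $B$ and $\varepsilon$.

**Lemma 2.7.** *A mapping $T:C\to C$ is PBAQ in each of the following cases.*

(1) *$T$ satisfies (1.3). If it satisfies (1.2), one piece suffices.*

(2) *$D_f(p,Tx)\le D_f(p,x)+\omega(\|Kx-Kp\|)$ for all $x\in C$ and $p\in F(T)$, with $K,\omega$ as in (1.3).*

(3) *$T$ is completely continuous.*

(4) *$E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, and $T=N+K$ with $N$ nonexpansive and $K$ completely continuous.*

*In cases (2)–(4) one can take $m=0$.*

*Proof.* (1) Put $s=\sup_{B\times B}D_f<\infty$. Choose $m\ge1$ such that $v_j\zeta(s)+\mu_j\le\varepsilon/2$ for $j=m,m+1$. Under (1.2), $B$ itself is then a piece. In general, choose $\delta>0$ such that $\omega_m,\omega_{m+1}\le\varepsilon/2$ on $[0,\delta]$. Apply Lemma 2.5 to $\rho(x,y)=\max_{j=m,m+1}\|K_jx-K_jy\|$.

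(2)–(4) Inequality (2.2) is trivial for $j=0$. Apply Lemma 2.5 with $\delta\le1$ to $\rho(x,y)=\|Kx-Ky\|$, where $K=T$ in case (3). On each piece, $D_f(p,Tx)-D_f(p,x)$ is at most
$$\sup_{[0,\delta]}\omega,\qquad 2L\delta,\qquad \delta\operatorname{diam}B+\delta^2/2,$$
respectively. Here $L$ bounds $\|\nabla f\|$ within distance $1$ of $B$. Take $\delta$ small. □

**Lemma 2.8.** *Let $H$ be uniformly semimonotone, and put $Q_Hx=Res^f_{G_x}(x)$ for $x\in C$. Then $F(Q_H)=EP(H)$, and $Q_H$ is fixed-point closed and PBAQ with $m=0$. If $G_w=H$ for all $w$, one piece suffices.*

*Proof.* By Lemma 2.4, $Q_Hp=p$ if and only if $G_p(p,y)\ge0$ for all $y\in C$. Thus $F(Q_H)=EP(H)$.

Suppose that $x_n\to p$ and $z_n=Q_Hx_n\to p$. For $y\in C$, (A2) and (2.1) give
$$G_{x_n}(y,z_n)\le\langle\nabla f(z_n)-\nabla f(x_n),y-z_n\rangle\to0 .$$
By (A5) and (A4), $G_p(y,p)\le0$ for all $y\in C$. Put $y_t=ty+(1-t)p$ for $0<t<1$. Then
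$$0=G_p(y_t,y_t)\le tG_p(y_t,y)+(1-t)G_p(y_t,p)\le tG_p(y_t,y).$$
Now (A3) gives $G_p(p,y)\ge0$. Hence $Q_H$ is fixed-point closed.

Given $B$ and $\varepsilon$, take $M$ from Lemma 2.3(1) and put $\delta=\min\{1,\varepsilon/(1+M)\}$. Let $\tilde B=\{y\in C:\operatorname{dist}(y,B)\le1\}$. By (A5), Lemma 2.5 applies to
$$\rho(w,w')=\sup_{\tilde B\times\tilde B}|G_w-G_{w'}|.$$
If $G_w$ does not depend on $w$, then $\rho=0$ and we use the single piece $B$.

Let $x$ and $p\in EP(H)$ lie in the same piece, and put $z=Q_Hx$. The point $y=p+(z-p)/(1+\|z-p\|)$ belongs to $\tilde B$, so $G_x(p,y)\ge G_p(p,y)-\delta\ge-\delta$. By (A1) and convexity,
$$G_x(p,z)\ge-\delta(1+\|z-p\|).$$
Using (1.1), (2.1), (A2) and Lemma 2.3(1), we obtain
$$D_f(p,z)+D_f(z,x)-D_f(p,x)\le G_x(z,p)\le-G_x(p,z)\le\delta\big(1+M+D_f(z,x)\big).$$
Since $\delta\le1$, it follows that $D_f(p,z)\le D_f(p,x)+\varepsilon$. □

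## 3 Main Results

Let $\{T_i\}$ and $\{H_j\}$ be finite or countable families, not both empty, of PBAQ mappings and uniformly semimonotone bifunctions. Put
$$\Omega=\bigcap_iF(T_i)\cap\bigcap_jEP(H_j).$$
Arrange the mappings $T_i$ and $Q_{H_j}$ in a sequence $U_1,U_2,\dots$ in which each occurs infinitely often. Fix $u\in C$, $\eta\ge0$ and positive numbers $\varepsilon_k\to0$. Write
$$\varphi=D_f(\cdot,u),\qquad B_r=\{z\in C:\varphi(z)\le r\},\qquad x_P=proj^f_Pu .$$
For $r>0$, the set $B_r$ is nonempty, bounded, closed and convex.

*The tree.* Given $r$, fix for each $k\ge1$ an $\varepsilon_k$-chart of $U_k$ on $B_r$, with exponent $m_k$. We call it the $k$-th chart. The root of the tree is $B_r$. It has depth $0$, and we put $B_r'=B_r$. For a node $P$ of depth $k\ge1$, put
$$P'=\{z\in P:D_f(z,U_k^jx_P)\le D_f(z,x_P)+\varepsilon_k,\ j=m_k,m_k+1\}. \tag{3.1}$$
The children of a node $P$ of depth $k\ge0$ are defined as follows.

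- If $P'=\emptyset$, there are none.
- If $P'$ is nonempty and lies in one piece of the $(k+1)$-th chart, then $P'$ is the only child.
- Otherwise they are the nonempty intersections of $P'$ with the pieces of that chart, in a fixed order.

Nodes in different positions are regarded as distinct, even if they are equal as sets.

*The iteration.* Start with any $r>0$. The *stage* $r$ begins with the list of children of $B_r$. At step $n$,
$$\begin{cases}
P_n\in\mathcal L_n\text{ is selected by the rule below},\\
x_n=proj^f_{P_n}u,\\
\mathcal L_{n+1}=(\mathcal L_n\setminus\{P_n\})\cup\{\text{children of }P_n\}.
\end{cases}\tag{3.2}$$
If the list becomes empty, stage $2r$ begins at the next step.

*The selection rule.* Call a node *reached* if it is the root or has appeared in the list. For a reached node $P$, let
$$d_n(P)=\min\{\varphi(x_R):R\in\mathcal L_n,\ R\text{ is }P\text{ or a descendant of }P\},$$
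with $\min\emptyset=\infty$. Let $[t]_k$ be $t$ rounded up to a multiple of $\eta2^{-k}$, with $[t]_k=t$ if $\eta=0$ or $t=\infty$. Walk down from the root. At a node of depth $k-1$ that is not in $\mathcal L_n$, move to the first child that minimizes $[d_n(\cdot)]_k$. The node of $\mathcal L_n$ at which this *$n$-th walk* stops is $P_n$.

Each step thus needs finitely many values of one mapping $U_k$ and finitely many Bregman projections onto convex sets.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $f$ satisfy (F). Let each $T_i:C\to C$ be fixed-point closed and PBAQ, and let each $H_j$ be uniformly semimonotone. Then the sequence $\{x_n\}$ in (3.2) is well defined, and a stage $r$ ends if and only if $\Omega\cap B_r=\emptyset$.*

*Suppose that $\Omega\ne\emptyset$, and put $d=\inf_{p\in\Omega}D_f(p,u)$. Then the set $\Omega_u=\{p\in\Omega:D_f(p,u)=d\}$ is nonempty, and the following hold.*

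(1) *If $\eta>0$, then $\{x_n\}$ converges strongly to a point $p^*\in\Omega$ with $D_f(p^*,u)\le d+\eta$.*

(2) *If $\eta=0$, then every subsequence of $\{x_n\}$ has a further subsequence that converges strongly to a point of $\Omega_u$. Hence $\operatorname{dist}(x_n,\Omega_u)\to0$. If $\Omega_u$ is a singleton, in particular if $\Omega$ is convex, the whole sequence converges strongly to that point.*

(3) *If every chart has one piece, then $\Omega_u$ is a singleton, and $\{x_n\}$ converges strongly to its point for every $\eta\ge0$.*

*Proof.* **Step 1. The algorithm is well defined.** The inequalities in (3.1) are affine and continuous in $z$. Hence every node of depth $k\ge1$ is a nonempty closed convex subset of a piece of the $k$-th chart. The children of $P$ have union $P'$.

If a reached node $P$ is not in $\mathcal L_n$, then its children are reached, and $d_n(P)$ is the least of their values. So $d_n$ stays finite along the $n$-th walk. Only finitely many nodes are reached, and therefore the walk stops in $\mathcal L_n$, where $d_n(P_n)=\varphi(x_n)$.

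A move from depth $l-1$ to depth $l$ increases $d_n$ by at most $\eta2^{-l}$. Summing over $l>k$, we get
$$\varphi(x_n)\le d_n(P)+\eta2^{-k}\quad\text{if the }n\text{-th walk visits a node }P\text{ of depth }k. \tag{3.3}$$

**Step 2. No solution is lost.** We claim that the sets in $\mathcal L_n$ cover $\Omega\cap B_r$ throughout stage $r$. This holds at the start of the stage. Let $P_n$ have depth $k$, and let $p\in\Omega\cap P_n$. By Lemma 2.8, $p\in F(U_k)$. The points $p$ and $x_n$ lie in one piece of the $k$-th chart, so (2.2) gives $p\in P_n'$. This proves the claim. In particular, the stage does not end if $\Omega\cap B_r\neq\emptyset$.

**Step 3. Every infinite branch determines a solution.** Let $P^1\supset P^2\supset\cdots$ be an infinite branch, where $P^k$ has depth $k$. Put $z_k=x_{P^k}$. By Lemma 2.2,
$$0\le D_f(z_l,z_k)\le\varphi(z_l)-\varphi(z_k),\qquad l\ge k .$$
Thus $\{\varphi(z_k)\}$ is nondecreasing and bounded by $r$, and Lemma 2.1 shows that $\{z_k\}$ is a Cauchy sequence. Its limit $p^*$ lies in every $P^k$, and
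$$D_f(p^*,z_k)\le\varphi(p^*)-\varphi(z_k)\to0. \tag{3.4}$$

Put $y_k=U_k^{m_k}z_k$. Since $p^*\in P^{k+1}\subset(P^k)'$, we have
$$\max\{D_f(p^*,y_k),\,D_f(p^*,U_ky_k)\}\le D_f(p^*,z_k)+\varepsilon_k\to0 .$$
By Lemma 2.3(2), $y_k\to p^*$ and $U_ky_k\to p^*$. Let $U$ be one of the $T_i$ or $Q_{H_j}$, and restrict to the infinitely many $k$ with $U_k=U$. Since $U$ is fixed-point closed, $Up^*=p^*$. Hence $p^*\in\Omega$.

Moreover,
$$d_n(P^k)\le\varphi(p^*)\quad\text{whenever }P^k\text{ has been reached by step }n. \tag{3.5}$$
Indeed, the first of $P^k,P^{k+1},\dots$ that was not selected before step $n$ belongs to $\mathcal L_n$ and contains $p^*$.

**Step 4. Convergent subsequences.** Suppose that stage $r$ does not end, and let $N_0$ be any infinite set of its steps. Each node has finitely many children, and at most one walk stops at it. So we can choose a branch $\{P^k\}$ and infinite sets $N_0\supset N_1\supset\cdots$ such that the $n$-th walk visits $P^k$ for all $n\in N_k$.

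Take $n_1<n_2<\cdots$ with $n_k\in N_k$, and let $z_k$ and $p^*$ be as in Step 3. Since $x_{n_k}\in P^k$, Lemma 2.2 and (3.3)–(3.5) give
$$D_f(x_{n_k},z_k)\le\varphi(x_{n_k})-\varphi(z_k)\le\varphi(p^*)-\varphi(z_k)+\eta2^{-k}\to0 .$$
By Lemma 2.1, $x_{n_k}\to p^*\in\Omega\cap B_r$. Together with Step 2, this proves the assertion about stages.

From now on let $\Omega\ne\emptyset$. Then some stage $r$ does not end, and $d=\inf_{\Omega\cap B_r}\varphi$. Step 2 gives $d_n(B_r)\le d$. By (3.3) with $k=0$,
$$\varphi(x_n)\le d+\eta \tag{3.6}$$
throughout this stage. For $\eta=0$, the limits found above therefore belong to $\Omega_u$, and so $\Omega_u\ne\emptyset$. If $\Omega$ is convex, strict convexity of $\varphi$ makes $\Omega_u$ a singleton. This proves (2).

**Step 5. Convergence for $\eta>0$.** We show by induction on $k$ that all sufficiently late walks visit the same node of depth $k$. This is clear for $k=0$.

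Suppose that all late walks visit a node $P$ of depth $k-1$. At most one of them stops there. For each child $R$ of $P$, the sequence $d_n(R)$ is nondecreasing, because (3.2) only replaces a set by subsets of it. Its values lie in $[0,r]\cup\{\infty\}$. Hence $[d_n(R)]_k$ is nondecreasing and takes finitely many values, so it is eventually constant. The selection rule therefore eventually chooses the same child of $P$ every time. This completes the induction.

It follows that the branch obtained in Step 4 does not depend on $N_0$. Every subsequence of $\{x_n\}$ thus has a further subsequence converging to the same point $p^*\in\Omega$. So $x_n\to p^*$, and (3.6) gives (1).

**Step 6. Charts with one piece.** In this case the tree of the last stage is a single branch, and its iterates are $z_1,z_2,\dots$. They converge to $p^*\in\Omega$ by Step 3. Any $p\in\Omega_u$ lies in every $P^k$ by Step 2. Hence
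$$D_f(p,z_k)\le\varphi(p)-\varphi(z_k)\le\varphi(p^*)-\varphi(z_k)\to0 .$$
Therefore $p=p^*$, which proves (3). □

The next two corollaries follow from Theorem 3.1 and Lemmas 2.7 and 2.8.

**Corollary 3.2.** *Let $E$, $C$ and $f$ be as in Theorem 3.1. Let $\{T_i\}$ be countably many closed mappings, each satisfying (1.3), and let $\{H_j\}$ be countably many uniformly semimonotone bifunctions. If $\Omega\ne\emptyset$ and $\eta>0$, then (3.2) converges strongly to a point $p^*\in\Omega$ with*
$$D_f(p^*,u)\le\min_{p\in\Omega}D_f(p,u)+\eta .$$

**Corollary 3.3.** *Let $E$, $C$ and $f$ be as in Theorem 3.1. Let $S,T$ be closed and satisfy (1.2), let $H_1,\dots,H_N$ satisfy (A1)–(A4), and let $\Omega\neq\emptyset$. Then (3.2), with charts of one piece, converges strongly to $proj^f_\Omega u$.*

**Remark 3.4.** Corollary 3.3 gives the limit asserted in [7, Theorem 3.1] without uniform asymptotic regularity, boundedness of $\Omega$ or uniform Fréchet differentiability of $f$.

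Some change to (1.5) is necessary. Take $C=C_1=\mathbb R$, $f(x)=x^2/2$, $S=0$, $T=I$, $N=1$, $H_1=0$, $u=1$ and $v_n=\mu_n=0$, so that $\Omega=\{0\}$. Let $\alpha_1=1/4$, $\beta_1=\alpha_2=1/2$ and $\beta_2=1/12$. Then $C_2=(-\infty,3/4]$, $x_2=3/4$ and $u_2=13/16$. Hence $C_3=\emptyset$.

**Example 3.5.** (1) On $\mathbb R\times\ell^2$ with $f=\frac12\|\cdot\|^2$, let
$$T(t,y)=\big(t+\sin t,\ (2y_2,0,2y_4,0,\dots)\big).$$
Then (1.3) holds with $\zeta(s)=s$, $v_1=3$, $v_n=0$ for $n\ge2$, $\mu_n=0$, $K_n(t,y)=t$ and $\omega_n(s)=4^ns^2/2$. The set $F(T)=\pi\mathbb Z\times\{0\}$ is unbounded and disconnected.

(2) Let $E$ be finite-dimensional. Every continuous $T:C\to C$ is PBAQ by Lemma 2.7(3). Every continuous $H$ satisfying (A1) and (A4) is uniformly semimonotone, with $G_w(x,y)=H(w,y)-H(w,x)$. Charts are obtained from moduli of continuity on bounded sets.

(3) Let $\Lambda\subset\mathbb R^3$ be a bounded domain, $C=E=H^1_0(\Lambda)$, $f(x)=\frac12\int_\Lambda|\nabla x|^2$ and $h\in L^2(\Lambda)$. Put
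$$G_w(x,y)=\int_\Lambda\big(\nabla x\cdot\nabla(y-x)-(w^3+h)(y-x)\big).$$
Condition (A5) holds because $H_0^1(\Lambda)$ embeds compactly in $L^4(\Lambda)$. The set $EP(H)$ consists of the weak solutions of $-\Delta x=x^3+h$. There is no Minty solution, since $H(ty,p)\to\infty$ as $t\to\infty$ for $y\ne0$. Theorem 3.1 nevertheless applies, and each value of $Q_H$ requires one linear Poisson problem.

We now show that the theorem is sharp in three respects. Let $C=E$ be a real Hilbert space, let $f=\frac12\|\cdot\|^2$, and let $K:E\to E$ be bounded and linear. Denote by $\mathcal M(K)$ the class of continuous mappings $T:E\to E$ with $F(T)\ne\emptyset$ and
$$\|Tx-p\|^2\le\|x-p\|^2+\|K(x-p)\|^2,\qquad x\in E,\ p\in F(T). \tag{3.7}$$

A *method* is a deterministic rule which, in round $n$, chooses a point $q_n$, receives $Tq_n$, and outputs $x_n$. Its choices are arbitrary functions of $K$ and of the answers received so far. Any iteration that uses finitely many values of $T$ per step has this form, if it repeats its latest output between steps.

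**Theorem 3.6.** *Let $E$ be an infinite-dimensional Hilbert space. The following are equivalent.*

(a) *$K$ is compact.*

(b) *Some method converges strongly to a fixed point of $T$ for every $T\in\mathcal M(K)$.*

(c) *Some method converges weakly to the fixed point of every $T\in\mathcal M(K)$ that has exactly one fixed point, is uniformly asymptotically regular, and satisfies (3.7) with $T^nx$ in place of $Tx$ for all $n\geq1$.*

*Proof.* If $K$ is compact, Lemma 2.7(2) provides charts that depend only on $K$. Thus Theorem 3.1(1) gives (b). Clearly (b) implies (c). We assume that $K$ is not compact and that (c) holds, and derive a contradiction.

For some $\delta>0$, the spectral subspace of $K^*K$ for $[\delta^2,\infty)$ is infinite-dimensional. Choose a closed subspace $X$ of it such that $X$ and $Y=X^\perp$ are both infinite-dimensional. Then
$$\|K(x+y)\|\ge\delta\|x\|,\qquad x\in X,\ y\in Y. \tag{3.8}$$

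*First, we construct a family of mappings.* Take an orthonormal sequence $b_0,b_1,\dots$ in $Y$, and put $\gamma(k+s)=(1-s)b_k+sb_{k+1}$ for integers $k\ge0$ and $0\le s\le1$. The curve $\gamma$ is injective and $\sqrt2$-Lipschitz, and $\|\gamma(t)-\gamma(t')\|\ge1$ when $|t-t'|\ge2$. Hence it is a homeomorphism of $[0,\infty)$ onto a closed subset of the unit ball. By Tietze's theorem, its inverse has a continuous extension $\tau:Y\to[0,\infty)$.

Put $\Psi y=\gamma\big(\sqrt{\tau(y)^2+1}\big)$. Then $\Psi$ is continuous and has no fixed point. Also $\Psi^ny=\gamma\big(\sqrt{\tau(y)^2+n}\big)$, so for $n\ge1$,
$$\|\Psi^ny\|\le1,\qquad\|\Psi^{n+1}y-\Psi^ny\|\le n^{-1/2}.$$

Let $g:X\to[0,1]$ be $1$-Lipschitz with exactly one zero $p$. For $x\in X$, $y\in Y$ and $s=\delta g(x)$, define
$$T_g(x+y)=\begin{cases}x+s\Psi(y/s),&s>0,\\ x,&s=0.\end{cases} \tag{3.9}$$
This mapping is continuous, and $F(T_g)=\{p\}$. For $s>0$ we have $T_g^n(x+y)=x+s\Psi^n(y/s)$, so $T_g$ is uniformly asymptotically regular. Since $s\le\delta\|x-p\|$, (3.8) gives
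$$\|T_g^n(x+y)-p\|^2\le\|x-p\|^2+s^2\le\|x+y-p\|^2+\|K(x+y-p)\|^2 .$$
Thus the method in (c), applied to $T_g$, produces $x_n\rightharpoonup p$.

*Next, we build $g$ while the method runs.* We keep a growing finite family of pairs $(c,\theta)\in X\times(0,1]$, and we answer by (3.9) with
$$g(x)=\min\Big\{1,\ \inf_{(c,\theta)}\big(\theta+\|x-c\|\big)\Big\}. \tag{3.10}$$
Fix a unit vector $a\in X$. The pairs are arranged in chains. The *main chain* starts with $(0,1)$, and each *side chain* starts with $(a,1)$. These initial pairs do not affect (3.10).

One chain is active at any time. At the beginning of each round, choose a unit vector $e\in X$ orthogonal to $a$, to all earlier queries and to all earlier vectors $e$. If $(c,\theta)$ is the last pair of the active chain, append the pair $(c+\sqrt{3\theta}\,e,\ \theta/4)$.

This changes no earlier answer. Indeed, let $q$ be the $X$-component of an earlier query, and let $t=\|q-c\|$. Then
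$$\|q-c-\sqrt{3\theta}\,e\|=\sqrt{t^2+3\theta}\ge\min\{1,t+\theta\}\ge g(q).$$

Initially the main chain is active. If it is active and the output satisfies $\langle x_n,a\rangle<1/3$, we activate a new side chain. If a side chain is active and $\langle x_n,a\rangle>2/3$, we leave it for good and reactivate the main chain.

*Finally, we pass to the limit.* Define $g$ by (3.10) using all the pairs ever created. It is $1$-Lipschitz and agrees with every answer. Exactly one chain is infinite: the last active one if there are finitely many switches, and the main chain otherwise. The successive centres of this chain are at distances $\sqrt3\,2^{-i}$, $i\ge0$. So they converge to a point $p$, and $g(p)=0$.

Conversely, a zero of $g$ is a limit of centres whose numbers $\theta$ tend to $0$. Noninitial centres of different chains are at least $\sqrt3$ apart, as one sees from their components along the first vector $e$ of one of the two chains. So the centres converging to a zero eventually lie in one chain, which must be the infinite one. Hence $p$ is the only zero of $g$.

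It follows that $\langle x_n,a\rangle\to\langle p,a\rangle$, so there are only finitely many switches. But $\langle p,a\rangle=0$ if the last active chain is the main chain, and $\langle p,a\rangle=1$ if it is a side chain. In both cases another switch must occur. This is a contradiction. □

The choice $K=\sqrt v\,I$ shows that, in infinite-dimensional Hilbert spaces, the hypothesis $v_n\to0$ of [7] cannot be replaced by $v_n\equiv v$ for any $v>0$, whichever deterministic method is used.

The next result concerns the cost of the subdivision. Let $\mathbb B$ be the closed unit ball, and let $\mathcal N(t)$ be the least number of closed balls of radius $t$ that cover $K(\mathbb B)$. Let $\nu(\varepsilon)$ be the least $N$ for which some method guarantees
$$\min_{n\le N}\|q_n-Tq_n\|<\varepsilon$$
for all $T\in\mathcal M(K)$ with $F(T)\cap\mathbb B\ne\emptyset$.

**Theorem 3.7.** *Let $E$ be an infinite-dimensional Hilbert space, let $K$ be compact, and let $0<\varepsilon\le1$. Then*
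$$\frac{3\,\mathcal N(8\varepsilon)}{4\varepsilon^2}\le\nu(\varepsilon)\le\frac{18\,\mathcal N(\varepsilon/4)}{\varepsilon^2}.$$
*The upper bound is achieved by (3.2) with charts chosen according to $\varepsilon$. In particular, if $K$ has finite rank $\ell$, then $\nu(\varepsilon)$ has exact order $\varepsilon^{-\ell-2}$ as $\varepsilon\to0$.*

*Proof.* *Upper bound.* Take $u=0$ and $r=1/2$. Then $B_r=\mathbb B$, and the first stage does not end. Cover $K(\mathbb B)$ by $\mathcal N(\varepsilon/4)$ closed balls of radius $\varepsilon/4$. By (3.7), their preimages in $\mathbb B$ form an $(\varepsilon^2/8)$-chart with exponent $0$. Use this chart for all $k\le k_0:=\lfloor16/\varepsilon^2\rfloor+2$. Between depths $1$ and $k_0$, the tree then consists of at most $\mathcal N(\varepsilon/4)$ paths.

Let $z_k,z_{k+1}$ be consecutive projections on one path. By (3.1),
$$\|z_{k+1}-Tz_k\|^2\le\|z_{k+1}-z_k\|^2+\varepsilon^2/4 .$$
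Hence $\|z_k-Tz_k\|\le2\|z_{k+1}-z_k\|+\varepsilon/2$. If $\|z_k-Tz_k\|\ge\varepsilon$, Lemma 2.2 therefore gives
$$\|z_{k+1}\|^2-\|z_k\|^2\ge\|z_{k+1}-z_k\|^2\ge\varepsilon^2/16 .$$
So no node of depth $k_0$ is reached while all residuals are at least $\varepsilon$. This can last for at most $(k_0-1)\mathcal N(\varepsilon/4)\le17\varepsilon^{-2}\mathcal N(\varepsilon/4)$ rounds, which proves the upper bound.

*Lower bound.* Choose a maximal family $c_1,\dots,c_M\in\frac12\mathbb B$ with $\|K(c_i-c_j)\|>4\varepsilon$ for $i\ne j$. It is finite because $K$ is compact, and maximality gives $M\ge\mathcal N(8\varepsilon)$. Consider any method during $N\le3M/(4\varepsilon^2)$ rounds. A repeated query receives its previous answer and is ignored below.

Since $K$ is compact, there is a unit vector $e_n$ with $\|Ke_n\|\le2^{-n-1}$ that is orthogonal to all $c_j$, to $q_1,\dots,q_n$ and to the earlier vectors $e_i$. Answer the query $q_n$ by $a_n=q_n+\varepsilon e_n$. Every residual then equals $\varepsilon$.

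The sets $I_j=\{n\le N:\|K(q_n-c_j)\|\le2\varepsilon\}$ are disjoint, so $|I_j|\le N/M$ for some $j$. Put
$$p=c_j+\varepsilon\sum_{n\in I_j}e_n .$$
Then $\|p\|^2\le\frac14+\varepsilon^2N/M\le1$ and $\|K(p-c_j)\|\le\varepsilon/2$. The difference $\|a_n-p\|^2-\|q_n-p\|^2$ equals $-\varepsilon^2$ for $n\in I_j$. For $n\notin I_j$ it equals $\varepsilon^2$, and then $\|K(q_n-p)\|>\varepsilon$. In both cases,
$$\|a_n-p\|^2<\|q_n-p\|^2+\|K(q_n-p)\|^2. \tag{3.11}$$

In particular, $q_n\ne p$. Moreover, $q_n$ is not on the segment $[p,a_n]$. Otherwise $(1-\lambda)(q_n-p)=\lambda\varepsilon e_n$ for some $\lambda\in[0,1]$. Since $\langle q_n-p,e_n\rangle\le0$, this would force $\lambda=0$ and $q_n=p$.

Choose $\sigma>0$ so small that the closed balls of radius $\sigma$ about the $q_n$ are disjoint, the $n$-th ball misses $[p,a_n]$, and (3.11) remains true when $q_n$ is replaced by any point of that ball. Define
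$$Tx=p+\sum_n\max\{0,\,1-\|x-q_n\|/\sigma\}\,(a_n-p).$$
Then $T$ is continuous, $F(T)=\{p\}$, $Tq_n=a_n$, and (3.7) holds. The method fails on this mapping during the first $N$ rounds. □

Lastly, conclusions (1) and (2) of Theorem 3.1 cannot be combined into convergence to an exactly nearest solution.

**Proposition 3.8.** *Let $E=\mathbb R$ and $K=\sqrt3\,I$. No method converges, for every $T\in\mathcal M(K)$, to a fixed point of $T$ nearest to $0$.*

*Proof.* Suppose that such a method exists. Choose $1\le t_1<t_2<\cdots$ with $t_i\to2$, and consider the blocks $Z_k=(-1)^k[t_{2k-1},t_{2k}]$. Keep a counter $k$, initially $1$.

In round $n$, if $q_n$ lies in a remaining block, shrink that block to a nondegenerate closed subinterval that misses $q_n$. Let $J_n$ be the union of $\{-2,2\}$ and the remaining blocks. After the output, if $(-1)^kx_n>1/2$, delete the $k$-th block and increase $k$ by one. The answers are those of $T=I+g$, where
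$$g(x)=\sum_{i\ge1}2^{-i}\operatorname{dist}\big(x,\ J_i\cup\{q_1,\dots,q_{i-1}\}\big).$$
This is not circular, because only the terms with $i\le n$ contribute to $g(q_n)$.

The sets $J_n$ are closed and decreasing, and $q_n\notin J_n$ unless $q_n=\pm2$. The function $g$ vanishes on $\bigcap_nJ_n$. At any other point some term is positive: for a queried point, take the round in which it was first queried. Thus $F(T)=\bigcap_nJ_n$. Since $g$ is $1$-Lipschitz, $|Tx-p|\le2|x-p|$ for $p\in F(T)$, and so $T\in\mathcal M(K)$.

If the counter is eventually equal to $k$, the nearest fixed point lies in $Z_k$. Then $(-1)^kx_n>1/2$ for large $n$, and the counter increases again. Hence the counter tends to infinity. But then each of $x_n>1/2$ and $x_n<-1/2$ holds infinitely often, so $\{x_n\}$ diverges. □

## References

[1] L.M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys. **7** (1967), 200–217.

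[2] S.S. Chang, L. Wang, X.R. Wang and C.K. Chan, *Strong convergence theorems for Bregman totally quasi-asymptotically nonexpansive mappings in reflexive Banach spaces*, Appl. Math. Comput. **228** (2014), 38–48.

[3] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[4] W. Takahashi and K. Zembayashi, *Strong convergence theorem by a new hybrid method for equilibrium problems and relatively nonexpansive mappings*, Fixed Point Theory Appl. (2008), Article ID 528476.

[5] S. Reich and S. Sabach, *Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces*, Nonlinear Anal. **73** (2010), 122–135.

[6] H.H. Bauschke, J. Chen and X. Wang, *A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings*, arXiv:1309.6402 (2013).

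[7] P. Bunpatcharacharoen, *Algorithm for system of equilibrium problems and Bregman totally asymptotically quasi-nonexpansive mappings in Banach spaces*, Thai J. Math., Special Issue ACFPTO2016 (2016), 153–168.

[8] M.O. Uba, *Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints*, arXiv:2608.04427 (2026).

[9] L. Deng, R. Hu and Y. Fang, *A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces*, arXiv:2006.04022 (2020).

[10] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996 (2026).

[11] F.E. Browder, *Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces*, Proc. Sympos. Pure Math. **18**, Part 2, Amer. Math. Soc., Providence, 1976.

[12] W.V. Petryshyn, *On the approximation-solvability of equations involving A-proper and pseudo-A-proper mappings*, Bull. Amer. Math. Soc. **81** (1975), 223–312.

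[13] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, 3rd ed., Springer, Berlin, 1996.

[14] B. Houska and B. Chachuat, *Global optimization in Hilbert space*, Math. Program. **173** (2019), 221–249.

[15] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.

[17] V.L. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc. **78** (1955), 30–45.

[18] R.R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. **1364**, Springer, Berlin, 1993.

[19] D. Butnariu and A.N. Iusem, *Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization*, Kluwer, Dordrecht, 2000.

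[20] D. Butnariu and E. Resmerita, *Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces*, Abstr. Appl. Anal. (2006), Article ID 84919.
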